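# Sharp Bounds for the Set of Unstable Programs with Probabilistic Constraints

Claude

*Autonomous unpublished manuscript*

**2020 Mathematics Subject Classification.** 90C15, 90C31, 42B25, 28A78.

**Keywords.** probabilistic constraints, Hölder stability, maximal inequality, Hausdorff dimension, r-concave measures.

## Abstract

We ask how large the set of linear cost terms $c\in\mathbb R^m$ and strictly feasible probability levels $p$ can be at which the solution of a program with a probabilistic constraint reacts badly to perturbations of the measure. We assume a compact deterministic constraint set, a bounded lower semicontinuous cost and a constraint multifunction with closed graph. The original and perturbed measures are arbitrary. For $c$ in a cube, the best constant in a Hölder estimate of order $1/2$ exceeds $t$ only on a parameter set of measure $C/t^2$, with $C$ independent of the measure and the multifunction. Hölder stability of order $\theta\le1/2$ fails on a set of Hausdorff dimension at most $m+2\theta$. For convex programs with an $r$-concave measure, this bound drops to $m+\theta/(1-\theta)$. All three bounds are sharp for every $m\ge2$. If such a convex program has a random right-hand side with continuous marginals, empirical solutions converge at the rate $n^{-1/3}$ for almost all parameters.

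## 1 Introduction

A program with a probabilistic constraint asks for the cheapest decision $x$ whose set $H(x)$ of covered scenarios has probability at least $p$. We consider the family

$$(P)\qquad \min\{g(x)-\langle c,x\rangle\mid x\in X,\ \mu(H(x))\ge p\},$$

where $\mu$ is a probability measure on $\mathbb R^s$, and $c\in\mathbb R^m$ and $p$ are parameters. Our standing assumptions are

$$X\subseteq\mathbb R^m\text{ is nonempty and compact, and }g:X\to\mathbb R\text{ is bounded and lower semicontinuous,}\tag{1}$$

$$H:\mathbb R^m\rightrightarrows\mathbb R^s\text{ has closed graph.}\tag{2}$$

They allow integer variables and discrete distributions. In some results we add

$$X,\ g\text{ and the graph of }H\text{ are convex, and }\mu\text{ is }r\text{-concave for some }r<0.\tag{3}$$

Henrion [8] studied the convex case when $\mu$ is replaced by an arbitrary measure close to it in discrepancy. Besides continuity theorems, that paper contains six counterexamples, in which solutions jump, collapse, disappear or converge more slowly than any power. Each is built for a particular cost and a particular level. This suggests our question: *for fixed $g,X,H,\mu$, how large can the set of pairs $(c,p)$ be at which stability fails, or holds only with a large constant?*

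The closest quantitative results are those of Henrion and Römisch [9, 10]. They obtain Hölder stability of order $1/2$ at a given parameter from growth or strong convexity hypotheses. Generic regularity under perturbations of cost and right-hand side is known for smooth programs [14] and semi-algebraic programs [5], and under linear perturbations for convex functions [6]. These theorems do not bound the stability constant. Tail bounds for stability margins under random costs are known in binary optimization [3, 7].

That *some* Hölder constant of order $1/2$ exists almost everywhere can be extracted from Krylov's differentiability theorem for functions convex in one variable and monotone in another [12], and we do not claim this fact as new. We determine the optimal tail of the constant (Theorem 3.1) and the largest possible dimension of the exceptional set, without and with convexity (Theorems 3.3 and 3.5). To our knowledge, neither question has been treated before. The main tool is a maximal inequality for the chords of nested convex curves. Theorem 3.6 concerns empirical measures, and Section 4 contains the sharpness examples.

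## 2 Preliminaries

### 2.1 The parametric problem and its stability constants

Let $\mathcal B$ be a system of Borel sets containing all $H(x)$, $x\in X$, and put
$$\alpha_{\mathcal B}(\mu,\nu)=\sup_{B\in\mathcal B}|\mu(B)-\nu(B)|.$$
We write $\Psi(\nu;c,p)$ for the solution set of $(P)$ with $\nu$ in place of $\mu$, and $g_c=g-\langle c,\cdot\rangle$. By (2) and Fatou's lemma, $x\mapsto\nu(H(x))$ is upper semicontinuous. Put
$$p^*=\max_{x\in X}\mu(H(x)),\qquad \Omega=\mathbb R^m\times(0,p^*),\qquad D=\operatorname{diam}X .$$
We assume $p^*>0$ and $D>0$. For $(c,p)\in\Omega$ and $0<\theta\le1/2$, define

$$\omega(c,p;\delta)=\operatorname{diam}\bigcup_{\alpha_{\mathcal B}(\mu,\nu)\le\delta}\Psi(\nu;c,p),\qquad L(c,p)=\sup_{\delta>0}\frac{\omega(c,p;\delta)}{\sqrt\delta},$$

$$E_\theta=\Big\{(c,p)\in\Omega\ \Big|\ \limsup_{\delta\downarrow0}\delta^{-\theta}\omega(c,p;\delta)=\infty\Big\}.$$

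Outside $E_\theta$, the original solution is unique and all perturbed solutions approach it with Hölder order $\theta$.

For $q\le p^*$, let $X_q=\{x\in X\mid\mu(H(x))\ge q\}$. For $q>p^*$, put $X_q=X_{p^*}$. These sets are nonempty and compact. Define
$$v(c,q)=\min_{X_q}g_c,\qquad M(c;a,b)=\{x\in X_a\mid g_c(x)\le v(c,b)+b-a\}\quad(a<b).$$
The set $M(c;a,b)$ grows with the interval $[a,b]$.

**Proposition 2.1** *If $\alpha_{\mathcal B}(\mu,\nu)\le\delta$ and $0<\delta\le p^*-p$, then $\emptyset\ne\Psi(\nu;c,p)\subseteq M(c;p-\delta,p+\delta)$.*

**Proof.** The perturbed feasible set is compact and lies between $X_{p+\delta}$ and $X_{p-\delta}$. ∎

Consequently,
$$L(c,p)\le\max\Big\{\Lambda(c,p),\frac D{\sqrt{p^*-p}}\Big\},\quad\text{where}\quad\Lambda(c,p)=\sup_{0<\delta\le p^*-p}\frac{\operatorname{diam}M(c;p-\delta,p+\delta)}{\sqrt\delta}.\tag{4}$$

Following [4], $\mu$ is $r$-concave, $r<0$, if
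$$\mu(\lambda A+(1-\lambda)B)^r\le\lambda\mu(A)^r+(1-\lambda)\mu(B)^r$$
for closed convex sets $A,B$ of positive measure and $\lambda\in[0,1]$. Uniform distributions on convex bodies have this property for all $r<0$. Under (3), the function $x\mapsto\mu(H(x))^r$ is convex, with $+\infty$ as a possible value.

### 2.2 Coverings and monotone maps

We write $|\cdot|$ for outer Lebesgue measure and $\mathcal H^d$ for Hausdorff measure. Two standard covering facts will be used.

**(V1)** Consider the two dyadic systems $\{2^{-k}([0,1)+j+(-1)^k\epsilon)\mid j,k\in\mathbb Z\}$, with $\epsilon=0$ and $\epsilon=1/3$. Within one system, two intervals are nested or disjoint. Every compact interval $I$ of positive length lies in an interval of length at most $6|I|$ from one of the systems.

**(V2)** Let $\mathfrak m$ be a finite measure on $\mathbb R^2$ and let $\kappa,A>0$. Consider rectangles $[c-\kappa\sqrt{|J|},c+\kappa\sqrt{|J|}]\times\bar J$, with $J$ dyadic, whose $\mathfrak m$-measure is at least $A$ times their area. Their union has measure at most $9\,\mathfrak m(\mathbb R^2)/A$. Indeed, select disjoint rectangles greedily by decreasing size. Their triples cover the union.

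The next lemma is a routine consequence of [1]. For $\kappa=1$, it is contained in Mignot's theorem [13].

**Lemma 2.2** *Let $A$ be a monotone multifunction with nonempty values on an open set $O\subseteq\mathbb R^d$, and let $0<\kappa\le1$. Then $\operatorname{diam}A(B_\varepsilon(z))=O(\varepsilon^\kappa)$ as $\varepsilon\downarrow0$, for $\mathcal H^{d-1+\kappa}$-almost all $z\in O$.*

**Proof.** By [1], $A$ is single-valued almost everywhere and locally of bounded variation. Let $\bar A$ be its mean over $B_{2\varepsilon}(z)$, and let $y\in A(z')$ with $z'\in B_\varepsilon(z)$. If $z''-z'$ makes an angle of at most $\pi/3$ with $y-\bar A$, monotonicity gives $\|A(z'')-\bar A\|\ge\|y-\bar A\|/2$. Such points $z''$ fill a fixed proportion of $B_{2\varepsilon}(z)$. By Poincaré's inequality,
$$\|y-\bar A\|\le C\varepsilon^{1-d}\,|DA|(B_{2\varepsilon}(z)).$$
Finally, a Radon measure has finite upper $k$-dimensional density $\mathcal H^k$-almost everywhere [2, Th. 2.56]. Apply this to $|DA|$ with $k=d-1+\kappa$. ∎

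## 3 The Size of the Unstable Set

### 3.1 The distribution of the Hölder constant

**Theorem 3.1** *Assume (1) and (2), and put $G=\sup g-\inf g$. There is an absolute constant $C_0$ such that, for all $\sigma,t>0$,*
$$\frac{\big|\{(c,p)\in[-\sigma,\sigma]^m\times(0,p^*)\mid L(c,p)>t\}\big|}{(2\sigma)^m}\le\frac{C_0\,m^2D}{t^2}\Big(\sqrt m\,D+\frac{1+G}\sigma\Big).$$
*The same estimate holds for $\Lambda$.*

The right-hand side does not depend on $\mu$, $H$ or $s$, and the exceptional set serves all perturbation sizes at once. In particular, $L$ has a locally integrable majorant of its $q$-th power for every $q<2$. Example 4.1 shows that this fails for $q=2$, already for linear data and a uniform distribution.

The theorem rests on the following statement in the plane.

**Proposition 3.2** *Let $\sigma>0$, let $W$ be a compact interval, and let $u_q:\mathbb R\to\mathbb R$, $q\in\mathbb R$, be convex functions with $u_a<u_b$ for $a<b$. Suppose that, for all $q$ and $|c|\le\sigma$, the function $u_q$ has a supporting line $T_{c,q}$ of slope $c$ which touches it at a point of $W$. Put*
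$$S=\int_W\Big(\sup_qu_q-\inf_qu_q\Big)dx,\qquad\ell(c;a,b)=\big|\{x\in W\mid u_a(x)\le T_{c,b}(x)\}\big|.$$
*Then the set of $(c,p)\in[-\sigma,\sigma]\times\mathbb R$ such that $\ell(c;a,b)>t\sqrt{b-a}$ for some nondegenerate interval $[a,b]\ni p$ has measure at most $CS/t^2$. Here $C$ is absolute.*

A long chord will be paid for by area lying between the two curves. This works directly if the upper curve grows moderately along the chord. If it grows rapidly, the payment is insufficient, and we show instead that the slope is atypical.

**Proof.** We may assume $S<\infty$.

*Step 1: Reduction.* The function $\ell$ grows with $[a,b]$. The chord defining it is an interval containing a touching point $x_0$ of $T=T_{c,b}$. Put $\tau=t/5$. By (V1) and reflection, it suffices to fix one dyadic system and to bound the union of the segments $\{c\}\times J$ over all *long pairs* $(c,J)$. Here $J=[a,b)$ is dyadic, and long means that
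$$u_a\le T\ \text{ on }\ [x_0,x_0+l]\subseteq W,\qquad l=\tau\sqrt{|J|}.$$

Define the ring
$$R_J=\{(x,y)\mid x\in W,\ u_a(x)\le y<u_b(x)\}.$$
Disjoint intervals have disjoint rings, and all rings lie in a region of area $S$.

For a point $z$ strictly below the graph of $u_b$, let $I_J(z)$ be the compact interval of slopes of those lines through $z$ that lie nowhere above $u_b$. It has positive length, since $u_b$ is not affine. If $J\subseteq J_0$, then
$$I_J(z)\subseteq I_{J_0}(z).\tag{5}$$

*Step 2: The box of a long pair.* Let $d=\max_{[x_0,x_0+l]}(T-u_a)>0$. We use the *adapted coordinates*
$$(x,y)\mapsto(x-x_0,\ y-T(x)+d/4),$$
which preserve areas and lower all slopes by $c$. In them, $u_b$ becomes a convex function $\phi$ with minimum $\phi(0)=d/4>0$. Since $T-u_a$ is concave and nonnegative on the chord, the transformed lower curve satisfies
$$u_a\le0\ \text{ on }[l/4,3l/4],\qquad u_a\ge-3\phi(0)\ \text{ on }[0,l].\tag{6}$$

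Put $K=2^{14}$ and $e_j=3l/4-2^{-j-1}l$ for $j\ge0$. As in Borel's growth lemma, we define the *type* of the pair as the least $j$ with $\phi(e_{j+1})\le K\phi(e_j)$. It exists because $\phi$ is positive and bounded on $[0,l]$. Set
$$\beta=\phi(e_j),\qquad k=\beta/l,\qquad N=2^{j+3}K,\qquad Z=[e_j,\ e_j+2^{-j-3}l]\times(0,\beta/2).$$
Then $Z\subseteq R_J$ by (6), and
$$\phi(l/4)\le K^{-j}kl,\qquad|Z|=2^{-j-4}\tau^2k|J|.\tag{7}$$

Let $z=(x,y)\in\bar Z$. Comparing a line through $z$ with $\phi$ at $e_{j+1}$ and at $0$ gives
$$I_J(z)\subseteq[c-Nk,\ c+Nk].\tag{8}$$

Let $\psi\ge0$ be the right derivative of $\phi$ at $x$. Multiply the corresponding tangent by a factor in $[1/2,1]$. The resulting line lies below $\phi$, and its height at $x$ is at least $\beta/2\ge y$. Thus $I_J(z)\supseteq c+[\psi/2,\psi]$, and therefore
$$\operatorname{dist}(c,I_J(z))\le|I_J(z)|.\tag{9}$$
If $j\ge1$, then $\phi(0)\le\beta/2$, so $\psi\ge(\phi(x)-\phi(0))/x\ge k/2$. Hence
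$$|I_J(z)|\ge k/4\qquad(j\ge1).\tag{10}$$

*Step 3: Selection.* Suppose each member of a family of long pairs is assigned a subset of its ring of positive area. The lengths $|J|$ are bounded, since $l\le|W|$. Go through these lengths in decreasing order. At each stage, choose a maximal subfamily whose sets are disjoint from each other and from those chosen earlier.

Countably many pairs are chosen, and their sets have total area at most $S$. The set of any member $(c,J)$ meets the set of a chosen pair $(c_0,J_0)$ with $|J|\le|J_0|$. Their rings intersect, so $J\subseteq J_0$. We say that $(c,J)$ is *attached* to $(c_0,J_0)$. Quantities belonging to the chosen pair carry the index $0$.

*Step 4: Pairs of type 0.* By (8), $0<|I_J(z)|\le2Nk$ on $Z$. Partition $Z$ according to
$$k'<|I_J(z)|\le2k',\qquad k'=2^{-i}Nk,\quad i\ge0.$$
These numbers $k'$ add up to $2Nk$. By (7), one of the pieces therefore has area at least $\tau^2k'|J|/(32N)$. Assign this piece to the pair. On it, $I_J(z)\subseteq[c-4k',c+4k']$ by (9).

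Now apply Step 3. For an attached pair, (5) at a common point gives $k'<2k_0'$, and then $|c-c_0|\le12k_0'$. Thus the segments of type $0$ are covered by rectangles of total area
$$24\sum k_0'|J_0|\le CS/\tau^2.$$

*Step 5: Pairs of a fixed type $j\ge1$.* Assign to each pair its box $Z$ and apply Step 3. By (7),
$$\sum k_0|J_0|\le2^{j+4}S/\tau^2.\tag{11}$$
Fix a chosen pair and put $R=K^{j/2}$. We claim that the segments of all pairs attached to it form a set of measure at most
$$CN^5R^{-1}k_0|J_0|.\tag{12}$$

By (5), (8) and (10), an attached pair satisfies
$$l\le l_0,\qquad k\le8Nk_0,\qquad|c-c_0|\le9N^2k_0.\tag{13}$$
Its interval $[x_0,x_0+l]$ meets that of the chosen pair, so it lies in a fixed interval $W_0$ of length $3l_0$. We distinguish two cases according to
$$\rho=\frac{k/l}{k_0/l_0}.$$

*Case 1: $\rho\le R$.* Let $\mathfrak m$ be the image of Lebesgue measure on $W_0\times\bar J_0$ under $(x,q)\mapsto(u_q'(x),q)$, where $u_q'$ is the right derivative. Its total mass is $3l_0|J_0|$.

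Let $q\in\bar J$, and work in the adapted coordinates of $(c,J)$. By (6) and (7), the oscillation of $u_q$ on $[0,l/4]$ is at most $4K^{-j}kl$. By convexity, its slopes on $[l/16,3l/16]$ have modulus at most
$$64K^{-j}k\le\eta:=\frac{64k_0l}{Rl_0}.$$
Hence the rectangle $[c-\eta,c+\eta]\times\bar J$ has $\mathfrak m$-measure at least $l|J|/8$. This is $Rl_0/(1024k_0)$ times its area.

The ratio $\eta/\sqrt{|J|}$ is the same for all attached pairs. By (V2), the union of these rectangles has measure at most $Ck_0|J_0|/R$.

*Case 2: $2^iR<\rho\le2^{i+1}R$ for some $i\ge0$.* We measure sets of nonvertical lines by Lebesgue measure in slope and intercept. This measure is preserved by adapted coordinates. For a line $\lambda$, put $q(\lambda)=\inf\{q\mid\lambda\le u_q\}$, a Borel function of $\lambda$.

Take a common point of $Z$ and $Z_0$, and let $x$ be its abscissa in the adapted coordinates of $(c,J)$. Consider the lines which meet $\{x\}\times(0,\beta/2)$ and whose original slope lies in $I_J((x,\beta/2))$. They lie below $u_b$, and they lie strictly above $u_a$ at $x$. Thus $q(\lambda)\in\bar J$. By (8), their slopes lie within $Nk$ of $c$. By (10), they have measure at least
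$$(k/4)(\beta/2)=k^2l/8.$$

In the adapted coordinates of the chosen pair, (13) bounds the moduli of their slopes by $17N^2k_0$. They pass within vertical distance $\beta/2\le4Nk_0l_0$ of a point of $Z_0$, so their intercepts have modulus at most $22N^2k_0l_0$. Hence they all belong to a set $\mathcal L_0$ of lines which depends only on the chosen pair and has measure at most $CN^4k_0^2l_0$.

Let $\mathfrak m$ be the image of the measure on $\{\lambda\in\mathcal L_0\mid q(\lambda)\in\bar J_0\}$ under $\lambda\mapsto(\text{slope of }\lambda,\ q(\lambda))$. Put
$$\eta=2^{i+1}NRk_0l/l_0,\qquad\text{so that}\qquad Nk\le\eta<2Nk.$$
The ratio of the $\mathfrak m$-measure of $[c-\eta,c+\eta]\times\bar J$ to its area is at least
$$\frac{k^2l/8}{4Nk|J|}=\frac{\tau^2k}{32Nl}\ge\frac{2^iR\,\tau^2k_0}{32Nl_0}.$$
For fixed $i$, the ratio $\eta/\sqrt{|J|}$ is again constant. Since $l_0^2=\tau^2|J_0|$, (V2) bounds the measure of the union of these rectangles by
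$$C2^{-i}N^5R^{-1}k_0|J_0|.$$
Summing over $i$ and adding Case 1 proves (12).

*Step 6: Summation.* By (11) and (12), the segments of type $j\ge1$ form a set of measure at most
$$CK^5\,2^{6j}K^{-j/2}S/\tau^2=CK^5\,2^{-j}S/\tau^2.$$
Sum over $j$ and add Step 4. ∎

**Proof of Theorem 3.1.** By (4), it suffices to treat $\Lambda$, because $D/\sqrt{p^*-p}>t$ only on a set of levels of length at most $D^2/t^2$.

Let $\chi:\mathbb R\to(-2,2)$ be strictly increasing, with $\chi(q)=q$ on $[-1,1]$. Fix $c'\in[-\sigma,\sigma]^{m-1}$. Let $W$ be the convex hull of the projection of $X$ to the first axis, and define
$$T_{\gamma,q}(y)=\gamma y+v((\gamma,c'),q)+\chi(q),\qquad u_q=\max_{|\gamma|\le\sigma}T_{\gamma,q}.$$
The functions $u_q$ are convex and strictly increasing in $q$. By the definition of $v$,
$$u_q(x_1)\le g_{(0,c')}(x)+\chi(q)\qquad(x\in X_q).\tag{14}$$
If $x$ minimizes $g_{(\gamma,c')}$ on $X_q$, the right-hand side equals $T_{\gamma,q}(x_1)$. So $T_{\gamma,q}$ touches $u_q$ at $x_1\in W$, and Proposition 3.2 applies with
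$$S\le D\,(G+\sigma\sqrt m\,D+4).$$

Let $c=(c_1,c')$ with $|c_1|\le\sigma$, and let $-1\le a<b\le1$. For $x\in M(c;a,b)$, inequality (14) gives $u_a(x_1)\le T_{c_1,b}(x_1)$. Thus the width of $M(c;a,b)$ in the first coordinate is at most $\ell(c_1;a,b)$. The same construction applies to each coordinate.

If $\Lambda(c,p)>t$, then for some coordinate and some interval $[a,b]=[p-\delta,p+\delta]$ we have
$$\ell>\frac t{\sqrt{2m}}\sqrt{b-a}.$$
For a given coordinate, the set of $(c,p)$ for which some interval containing $p$ has this property is Borel. Indeed, $\ell$ is upper semicontinuous in $c$, and rational intervals suffice by monotonicity. By Proposition 3.2 and Fubini's theorem, this set has measure at most $Cm(2\sigma)^{m-1}S/t^2$. Sum over the $m$ coordinates. ∎

### 3.2 The dimension of the exceptional sets

**Theorem 3.3** *Under (1) and (2), $\dim_HE_\theta\le m+2\theta$ for $0<\theta\le1/2$. In particular, the parameters at which no Hölder rate holds form a set of dimension at most $m$.*

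**Proof.** It suffices to work in a compact set $\Omega'\subseteq\Omega$. For small $\delta$, put
$$B_\delta=\{(c,p)\in\Omega'\mid\operatorname{diam}M(c;p-\delta,p+\delta)\ge\delta^\theta\}.$$
By Proposition 2.1 and monotonicity in $\delta$, each point of $E_\theta\cap\Omega'$ lies in infinitely many of the sets $B_{2^{-i}}$.

Let $(c,p)\in B_\delta$, $\|c'-c\|\le\delta/D$ and $|p'-p|\le\delta$. Take $x\in M(c;p-\delta,p+\delta)$, and let $x'$ minimize $g_{c'}$ on $X_{p'+2\delta}\subseteq X_{p+\delta}$. Then $x\in X_{p'-2\delta}$ and
$$g_{c'}(x)-g_{c'}(x')\le g_c(x)-g_c(x')+\delta\le3\delta.$$
Hence $M(c;p-\delta,p+\delta)\subseteq M(c';p'-2\delta,p'+2\delta)$, and so $\Lambda(c',p')\ge\delta^{\theta-1/2}/\sqrt2$.

By Theorem 3.1, this neighbourhood of $B_\delta$ has measure $O(\delta^{1-2\theta})$. Therefore $B_\delta$ meets only $O(\delta^{-m-2\theta})$ cubes of a grid of mesh $\delta$. For $d>m+2\theta$, the series $\sum_i2^{i(m+2\theta-d)}$ converges, so $\mathcal H^d(E_\theta\cap\Omega')=0$. ∎

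Convexity improves neither the order $1/2$ nor the tail $t^{-2}$, by Example 4.1. It does shrink the exceptional sets, because the solution becomes part of a monotone map of the parameters.

**Lemma 3.4** *Assume (1)–(3), and let $0<\kappa\le1$. For $\mathcal H^{m+\kappa}$-almost all $(c,p)\in\Omega$, there are $x^*\in X$ and $C_1,\varepsilon_0>0$ with the following properties. The function $v(c,\cdot)$ is Lipschitz on $[p-\varepsilon_0,p+\varepsilon_0]\subseteq(0,p^*)$, and*
$$\|x-x^*\|\le\frac{g_c(x)-v(c,p')}\varepsilon+C_1\varepsilon^\kappa\tag{15}$$
*whenever $0<\varepsilon\le\varepsilon_0$, $|p'-p|\le\varepsilon$ and $x\in X_{p'}$. In particular, $\Psi(\mu;c,p)=\{x^*\}$.*

**Proof.** In the variable $\zeta=p^r$, the constraint reads $\mu(H(x))^r\le\zeta$. Thus $\tilde v(c,\zeta)=v(c,\zeta^{1/r})$ is finite and convex in $\zeta>(p^*)^r$, which gives the Lipschitz property. Put
$$A(c,\zeta)=\Psi(\mu;c,\zeta^{1/r})\times\partial_\zeta\tilde v(c,\zeta).$$
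For $(x,y)\in A(c,\zeta)$ and $(x',y')\in A(c',\zeta')$, we have
$$g_c(x)+y(\zeta'-\zeta)\le\tilde v(c,\zeta')\le g_c(x'),$$
and likewise with the roles exchanged. Adding the two inequalities shows that $A$ is monotone.

Apply Lemma 2.2 with $d=m+1$, noting that $p\mapsto p^r$ is locally bi-Lipschitz. At $\mathcal H^{m+\kappa}$-almost every $(c,p)$, there is a unique solution $x^*$. Moreover, for small $\varepsilon$,
$$\|x'-x^*\|\le C_1\varepsilon^\kappa\quad\text{if }x'\in\Psi(\mu;c',p'),\ \|c'-c\|\le\varepsilon,\ |p'-p|\le\varepsilon.$$

Given $x\in X_{p'}$ with $x\ne x^*$, put $e=(x-x^*)/\|x-x^*\|$ and $c'=c+\varepsilon e$. Take $x'\in\Psi(\mu;c',p')$. The inequality $g_{c'}(x')\le g_{c'}(x)$ gives
$$\varepsilon\langle e,x-x'\rangle\le g_c(x)-g_c(x')\le g_c(x)-v(c,p').$$
Dividing by $\varepsilon$ and adding $\langle e,x'-x^*\rangle\le C_1\varepsilon^\kappa$ yields (15). ∎

**Theorem 3.5** *Under (1)–(3), $\mathcal H^{m+\theta/(1-\theta)}(E_\theta)=0$ for $0<\theta\le1/2$.*

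**Proof.** Apply Lemma 3.4 with $\kappa=\theta/(1-\theta)$. For $x\in M(c;p-\delta,p+\delta)$, the Lipschitz property gives $g_c(x)-v(c,p-\delta)=O(\delta)$. Use (15) with $p'=p-\delta$ and $\varepsilon=\delta^{1-\theta}$. This gives $\|x-x^*\|=O(\delta^\theta)$, uniformly in $x$. Proposition 2.1 completes the proof. ∎

### 3.3 Empirical measures

Let $\mu_n$ be the empirical measure of $n$ independent observations from $\mu$. For a random right-hand side, the relevant discrepancy is the Kolmogorov distance, which is of order $n^{-1/2}$. Hölder stability of order $1/2$, whether taken from [10] or from Theorem 3.1, then gives the rate $n^{-1/4}$. Lemma 3.4 gives more when combined with the localization argument of Kim and Pollard [11].

**Theorem 3.6** *Assume (1)–(3), and let $H(x)=h(x)+\mathbb R^s_-$, where $h:\mathbb R^m\to\mathbb R^s$ has concave components. Suppose that the one-dimensional marginals of $\mu$ have no atoms. Then, for Lebesgue almost all $(c,p)\in\Omega$, problem $(P)$ has a unique solution $x^*$, and*
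$$\sup_{x\in\Psi(\mu_n;c,p)}\|x-x^*\|=O_P(n^{-1/3}).$$

**Proof.** Probabilities and expectations are understood as outer ones. Fix a parameter at which Lemma 3.4 holds with $\kappa=1$. Put
$$\Delta_n(x)=(\mu_n-\mu)(H(x)),\qquad\alpha_n=\sup_X|\Delta_n|,$$
$$\eta_n(R)=\sup_{x\in X,\ \|x-x^*\|\le R}|\Delta_n(x)-\Delta_n(x^*)|\le2\alpha_n.$$

We use the maximal inequality [15, Th. 2.14.1]. For a suitably measurable VC class with envelope $F$, it states that
$$\mathbb E\sup_f|(\mu_n-\mu)f|\le Cn^{-1/2}\|F\|_{L^2(\mu)},$$
where $C$ depends only on the VC index. Applied to orthants, it gives $\alpha_n=O_P(n^{-1/2})$.

Each marginal distribution function $F_i$ is continuous, satisfies $F_i(h_i(x^*))\ge p$, and has a convex $r$-th power. It is therefore Lipschitz near $h_i(x^*)$. Since $h$ is Lipschitz on $X$, the functions $1_{H(x)}-1_{H(x^*)}$ with $\|x-x^*\|\le R$ vanish outside a common set of measure $O(R)$. Hence
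$$\mathbb E\,\eta_n(R)\le C\sqrt{R/n}.\tag{16}$$

Work on the event $3\alpha_n+\sqrt{2\alpha_n}\le\varepsilon_0$, whose probability tends to one. Let $R$ be the maximum of $3C_1\alpha_n$ and the supremum in the theorem. Put
$$\eta=\eta_n(R),\qquad p_\pm=p-\Delta_n(x^*)\pm\eta,$$
so that $|p_\pm-p|\le3\alpha_n$.

By (15), a solution for $\mu$ at level $p_+$ lies within distance $R$ of $x^*$. It is therefore feasible for $\mu_n$ at level $p$. Thus every empirical solution $x$ satisfies
$$x\in X_{p_-},\qquad g_c(x)\le v(c,p_+)\le v(c,p_-)+C\eta.$$
Applying (15) with $\varepsilon=\sqrt\eta+3\alpha_n$ gives
$$R\le C_2\big(\sqrt{\eta_n(R)}+\alpha_n\big).$$

Suppose that $C_2\alpha_n\le n^{-1/3}/2$, which again has probability tending to one. If $2^in^{-1/3}\le R<2^{i+1}n^{-1/3}$ with $i\ge0$, then
$$\eta_n(2^{i+1}n^{-1/3})\ge4^in^{-2/3}/(4C_2^2).$$
By (16) and Markov's inequality, this has probability $O(2^{-3i/2})$, uniformly in $n$. Summing over $i\ge i_0$ and letting $i_0\to\infty$ proves the assertion. ∎

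Theorems 3.5 and 3.6 extend to the unbounded setting of [8], where $X$ is closed and convex and $g$ is convex on $\mathbb R^m$, at parameters with a Slater point and a nonempty bounded solution set. Indeed, by [8, Th. 3.1], the solution sets for measures near $\mu$ are then nonempty and lie in a fixed ball. They coincide with those of the problem truncated to a ball of large integer radius, and there are only countably many such truncations.

We do not prove a lower bound for the rate in Theorem 3.6. For $\theta<1/2$, we also leave open whether $E_\theta$ can have positive measure in the critical dimension of Theorem 3.3.

## 4 Examples

All examples use one construction, with $m\ge2$ arbitrary and $s=2$. Let
$$X=[-1,1]\times[0,2]\times\{0\}^{m-2},\qquad H(x)=[x_1-1,x_1+1]\times(-\infty,x_2],\qquad g(x)=\gamma(x_1)+x_2,$$
where $\gamma:\mathbb R\to\mathbb R$ is convex. Let $Q:[0,1/2]\to[0,2]$ be continuous and strictly increasing, with $Q(0)=0$. Let $\mu$ be the law of $(U,Q(V))$, where $U$ and $V$ are independent and uniform on $[-2,2]$ and $[0,1/2]$, respectively. Then $p^*=1/2$, and
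$$X_q=\{x\in X\mid x_2\ge Q(q)\}\qquad(0<q\le1/2).$$

Fix $p\in(0,1/2)$ and $a\in[-1,1]$. Let $\tilde\mu$ put mass $2p/3$ at each of $(a-1,0)$ and $(a+1,0)$, and the remaining mass at $(3,0)$. For $x\in X$, the value $\tilde\mu(H(x))$ equals $4p/3$ if $x_1=a$, and $2p/3$ otherwise.

The measure $\nu=(1-\delta)\mu+\delta\tilde\mu$ satisfies $\alpha_{\mathcal B}(\mu,\nu)\le\delta$ for every $\mathcal B$. Put
$$\varepsilon=\frac{p\delta}{3(1-\delta)},$$
and assume $0<p-\varepsilon<p+\varepsilon<1/2$. The perturbed constraint then reads $x_2\ge Q(p-\varepsilon)$ if $x_1=a$, and $x_2\ge Q(p+\varepsilon)$ otherwise.

If $c_2<0$, the coefficient of $x_2$ in $g_c$ exceeds one. So a perturbed solution has $x_1=a$ whenever the excess of $\gamma(a)-c_1a$ over its minimum is at most $Q(p+\varepsilon)-Q(p-\varepsilon)$. Hence
$$\omega(c,p;\delta)\ge\operatorname{diam}\Big\{a\in[-1,1]\ \Big|\ \gamma(a)-c_1a\le\min_{|y|\le1}(\gamma(y)-c_1y)+Q(p+\varepsilon)-Q(p-\varepsilon)\Big\}.\tag{17}$$
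We assume $c_2<0$ from now on.

**Example 4.1** *The tail $t^{-2}$ and the order $1/2$ are optimal, even under (3).*

Let $Q(q)=4q$, so that $\mu$ is uniform on a rectangle. First take $\gamma=0$. For $1/8<p<1/4$ and $0<|c_1|<1/4$, choose $\varepsilon=|c_1|/4$. Then $\delta\le6|c_1|$, and (17) gives $\omega\ge2$. Therefore
$$L(c,p)\ge\frac2{\sqrt{6|c_1|}}.$$
For each $\sigma>0$, the set in Theorem 3.1 thus has measure at least $\mathrm{const}\cdot t^{-2}$ for large $t$.

Next take $\gamma(a)=a^2/2$. For $|c_1|<1/2$ and small $\delta$, (17) gives $\omega\ge8\sqrt\varepsilon$. So every Hölder order above $1/2$ fails on an open set of parameters.

For the remaining examples, we need an auxiliary function. For each rational $d\in(0,1)$, take the symmetric self-similar Cantor set of dimension $d$ in $[0,1]$ with its natural probability measure. Let $C_d$ be this set without the points $0$ and $1$. Let $\Gamma:\mathbb R\to[0,1]$ be the distribution function of a mixture of these measures with positive weights. Then $\Gamma$ is continuous, and there are constants $b_d>0$ such that
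$$\Gamma(y+\varepsilon)-\Gamma(y-\varepsilon)\ge b_d\,\varepsilon^d\qquad(y\in C_d,\ 0<\varepsilon<1).\tag{18}$$

**Example 4.2** *Theorem 3.3 is sharp for all $\theta$ simultaneously.*

Let $\gamma(a)=a^2/2$ and $Q(q)=q+\Gamma(2q)$. The solution is unique, and all parts of (3) other than $r$-concavity hold. If $|c_1|<1/2$ and $2p\in C_d$, then (17) and (18) give
$$\omega(c,p;\delta)\ge\mathrm{const}\cdot\delta^{d/2}$$
for small $\delta$. For every rational $d<2\theta$, the set $E_\theta$ therefore contains the product of an open subset of $\mathbb R^m$ with a set of dimension $d$. Hence $\dim_HE_\theta=m+2\theta$ for $0<\theta\le1/2$. For $\theta<1/2$, this exceeds the bound of Theorem 3.5, so $r$-concavity cannot be omitted there.

**Example 4.3** *The dimension in Theorem 3.5 is sharp for all $\theta$ simultaneously.*

Let $Q(q)=4q$. The function $\Gamma_1(y)=(y+\Gamma(y))/2$ is an increasing homeomorphism of $\mathbb R$. Choose $\gamma$ with $\gamma'=\Gamma_1^{-1}$. Then (1)–(3) hold and the solution is unique.

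Let $c_1\in C_d$. The function $\gamma(a)-c_1a$ is minimal at $\Gamma_1(c_1)\in(0,1)$. Put
$$\Delta(y)=\Gamma_1(c_1+y)-\Gamma_1(c_1-y).$$
At the two points $a=\Gamma_1(c_1\pm y)$, the excess over the minimum is at most $y\Delta(y)$.

For small $\varepsilon$, choose $y>0$ with $y\Delta(y)=8\varepsilon$. Then $\omega\ge\Delta(y)$ by (17), while (18) gives
$$\Delta(y)\ge\frac{b_d}2\Big(\frac{8\varepsilon}{\Delta(y)}\Big)^d.$$
Thus $\omega(c,p;\delta)\ge\mathrm{const}\cdot\delta^{d/(1+d)}$. For every rational $d<\theta/(1-\theta)$, the set $E_\theta$ contains the product of $C_d$ with an open set of the other $m$ parameters. Hence $\dim_HE_\theta=m+\theta/(1-\theta)$ for $0<\theta\le1/2$.
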